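# When Does Single-Loop Decentralized Bilevel Optimization Need a Projection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SLDBO of Dong, Ma, Yang and Yin solves decentralized bilevel problems without a heterogeneity assumption. Its authors attribute this to a projection of the auxiliary variable, yet later methods with small step sizes do without it. We determine when the projection can be removed. For strongly convex local problems, we find the exact threshold on the auxiliary step size for every network. It depends on the network only through the smallest eigenvalue $\lambda_n$ of the weight matrix, and it equals the centralized limit $2/L$ if and only if $\lambda_n\ge-1/3$. Below the threshold, the unprojected method converges however heterogeneous the data are. Above it, no choice of the other step sizes works for all data. When the local problems are convex and only their average is strongly convex, the threshold drops to zero unless the network averages exactly. Finally, we show that projecting only inside the upper-level direction extends the admissible range to the stability limit for quadratic problems.

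## 1 Introduction

In decentralized bilevel optimization (DBO), $n$ agents on a network cooperate to solve

$$
\min_{x\in\mathbb R^p}\ \Phi(x)=\frac1n\sum_{i=1}^nF_i(x,y^*(x)),\qquad \text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^q}\frac1n\sum_{i=1}^nf_i(x,y),\tag{1}
$$

where agent $i$ knows only $F_i$ and $f_i$. Let $F$ and $f$ denote the averages of these functions. When $f$ is strongly convex in $y$, the hypergradient is

$$
\nabla\Phi(x)=\nabla_1F-\nabla^2_{12}f\,v^*(x),\qquad v^*(x)=[\nabla^2_{22}f]^{-1}\nabla_2F,
$$

with all derivatives taken at $(x,y^*(x))$. The single-loop method SOBA [2] avoids the inverse by updating an auxiliary variable $v\approx v^*(x)$ together with $x$ and $y$. Its decentralized version SLDBO [4] adds gradient tracking and projects each local copy of $v$ onto a ball.

The literature gives conflicting indications about this projection.

- Dong et al. [4] regard it as essential for removing heterogeneity assumptions. Their evidence is its role in their proof and an experiment in which the unprojected method fails. Similar projections appear in [12, 14].
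- S$^3$LDBO [13] keeps the projection and, with small step sizes, needs only the average $f$ to be strongly convex.
- D-SOBA [5] and SPARKLE [15] have no projection. SPARKLE needs no heterogeneity assumption when every $f_i$ is strongly convex and the step sizes are suitably small.

All of these results are sufficient conditions. We know of no proof that the projection is ever needed, and of no description of the step sizes for which it is not. This paper provides both.

**Main contributions.** First, we find the exact range of the auxiliary step size in which the unprojected method needs no heterogeneity assumption. This range depends on neither the condition number nor the second-largest eigenvalue of the weight matrix. Second, we construct smooth instances on which the unprojected method diverges, although the projected method converges with the same step sizes. Such instances exist under the assumptions of [4]. In the setting of [13], no step sizes make the unprojected method safe. Third, we move the projection to a place where it gives the largest possible range.

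**Relation to single-level results.** Network-independent step sizes are known in single-level optimization [1, 7], where the bound $-1/3$ also appears [10]. The frequency-domain analysis of optimization methods is due to [6, 9], among others, and [11] uses it to obtain exact rates for two other forms of gradient tracking. We use this approach, together with the classical treatment of slowly varying systems [3] and the comparison with the bounded vector $v^*$ used in [5, 15]. The new mechanism is specific to the bilevel problem: a large $v$ moves $x$ quickly, this changes the local Hessians quickly, and those changes amplify $v$.

**Notation.** We write $\nabla_1,\nabla_2$ for derivatives in $x,y$, and $F^*=\inf\Phi$. Local vectors $e_i$ are stacked into $e$, on which the weight matrix acts blockwise. Their average is $\bar e$, and $e_\perp=e-\mathbf 1\bar e$. Norms are Euclidean or operator norms, and $\mathcal P_r$ is the projection onto the centered ball of radius $r$.

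## 2 The Single-Loop Algorithm with and without Projection

### 2.1 Assumptions

Assumptions 2.1 and 2.3 hold throughout. Adding Assumption 2.2 gives the setting of [4].

**Assumption 2.1.**

(a) Each $f_i(x,\cdot)$ is convex, and $f(x,\cdot)$ is $\sigma$-strongly convex.

(b) $F_i$ and $\nabla F_i$ are Lipschitz with constants $L_{F,0}$ and $L_{F,1}$, and $F^*>-\infty$.

(c) $\nabla f_i$ and $\nabla^2f_i$ are Lipschitz with constants $L$ and $L_{f,2}$.

**Assumption 2.2 (Local strong convexity).** Each $f_i(x,\cdot)$ is $\sigma$-strongly convex.

**Assumption 2.3 (Network).** The weight matrix $W\in\mathbb R^{n\times n}$, $n\ge2$, is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.

### 2.2 Three Versions of the Algorithm

Define

$$
r_v=L_{F,0}/\sigma,\qquad \nu=\max\{0,-\lambda_n\},\qquad \rho=\max\{\lambda_2,-\lambda_n\},\qquad \rho'=\max\{0,\lambda_2,-\lambda_{n-1}\}.
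$$

> **Algorithm 1 (SLDBO-N: no projection).** All agents start from a common point $(x^0,y^0,v^0)$ with $\|v^0\|\le r_v$. Directions and trackers with index $-1$ are zero. For $k=0,1,\dots$, agent $i$ evaluates at $(x_i^k,y_i^k)$
> $$d_{y,i}^k=\nabla_2f_i,\qquad d_{v,i}^k=\nabla_2F_i-\nabla_{22}^2f_i\,v_i^k,\qquad d_{x,i}^k=\nabla_1F_i-\nabla_{12}^2f_i\,v_i^k.$$
> The agents then set $t_\bullet^k=Wt_\bullet^{k-1}+d_\bullet^k-d_\bullet^{k-1}$ for $\bullet=x,y,v$, and
> $$y^{k+1}=W(y^k-\beta t_y^k),\qquad v^{k+1}=W(v^k+\eta t_v^k),\qquad x^{k+1}=W(x^k-\alpha t_x^k).$$

We compare Algorithm 1 with two projected versions.

- **SLDBO** [4] replaces each $v_i^{k+1}$ by $\mathcal P_{r_v}[v_i^{k+1}]$.
- **SLDBO-X** leaves the update of $v$ unchanged, and uses $\mathcal P_{r_v}[v_i^k]$ in place of $v_i^k$ in $d_{x,i}^k$ only.

**Remark 2.1.** Assumption 2.1 bounds $\nabla F_i$ and $\nabla^2 f_i$, but not

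$$
\zeta:=\max_i\|\nabla_2f_i(x^0,y^0)\|.
$$

When $y^0=y^*(x^0)$, this is the gradient heterogeneity at the starting point. The question is whether the step sizes must depend on it.

## 3 Convergence and Divergence Results

We measure progress by

$$
\mathcal R_k=\|\nabla\Phi(\bar x^k)\|^2+\frac1n\sum_i\Big(\|x_i^k-\bar x^k\|^2+\|y_i^k-y^*(\bar x^k)\|^2+\|v_i^k-v^*(\bar x^k)\|^2\Big).
$$

A *constant* may depend on $W,\beta,\eta,p,q$ and the numbers in Assumption 2.1. It may not depend on $\alpha$, on $\zeta$, or otherwise on the instance and the starting point. A method is **heterogeneity-free** at $(\beta,\eta)$ if there are constants $\bar\alpha,C>0$ such that $0<\alpha\le\bar\alpha$ always gives $\sum_k\mathcal R_k<\infty$ and

$$
\min_{k<K}\mathcal R_k\le\frac CK\Big(\frac{\Phi(x^0)-F^*}{\alpha}+\log(2+\zeta)\Big)\qquad\text{for all }K\ge C\log(2+\zeta).\tag{2}
$$

For comparison, the bound in [4] grows quadratically in $\zeta$.

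Two thresholds govern the results. The first is

$$
\tau_1=2\quad\text{if }\nu\le\tfrac13,\qquad\qquad \tau_1=\frac{8(1+\nu)(1-\nu)^2}{\nu(3-\nu)^2}\quad\text{if }\nu>\tfrac13 .
$$

The second is the stability limit of gradient tracking on quadratics. On pairs $(e,s)$ with $\bar s=0$, let

$$
\mathcal T(e,s;g)=\big(W(e-s-g),\ Ws+(W-I)g\big),\qquad M_A(e,s)=\mathcal T(e,s;Ae),
$$

where $A=\operatorname{diag}(A_1,\dots,A_n)$. Let $\tau_2$ be the supremum of those $\tau$ for which $M_A$ has spectral radius below $1$ whenever $0\preceq A_i\preceq\tau I$ and $\sum_iA_i\succ0$, in any dimension.

**Proposition 3.1.** *We have $\tau_1\le\tau_2\le\min\{2,(1-\nu^2)/\nu\}$. Moreover, $\tau_1<\tau_2$ if and only if $\lambda_n<-1/3$, and $\tau_2=(1-\nu^2)/\nu$ if $\nu\ge2/3$.*

**Theorem 3.1 (When the projection is not needed).** *Under Assumption 2.2, SLDBO-N is heterogeneity-free whenever $\beta L<\tau_1$ and $\eta L<\tau_1$.*

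**Theorem 3.2 (When it is needed).** *Fix positive $L,L_{f,2},L_{F,0},L_{F,1}$ and $\eta$, and consider two cases:*

*(a) $\lambda_n<-1/3$ and $\eta L>\tau_1$;*

*(b) $W\ne\frac1n\mathbf 1\mathbf 1^\top$, with $\eta$ arbitrary.*

*In each case there is $\sigma>0$ with the following property. For all $\alpha,\beta>0$ there is a smooth instance with $p=q=3$ and $|\Phi|\le1$ on which SLDBO-N, started from $x^0=0$, $y^0=y^*(0)$, $v^0=0$, satisfies*

$$
\|v^k\|\to\infty,\qquad \|x^k_\perp\|\to\infty,\qquad \inf_k\|\nabla\Phi(\bar x^k)\|>0 .
$$

*The instance satisfies Assumption 2.1. In case (a) it also satisfies Assumption 2.2, and $\zeta\le\alpha^{-O(\log\log(1/\alpha))}$ as $\alpha\to0$.*

**Theorem 3.3 (What it provides).** *Let $\beta L<\tau_1$. Assumption 2.2 is not required.*

*(a) SLDBO is heterogeneity-free if $\eta L\le c_0(1-\rho)(1-\rho')$, where $c_0>0$ is an absolute constant.*

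*(b) SLDBO-X is heterogeneity-free if $\eta L<\tau_2$.*

*(c) If $\eta L<\tau_2$, there is a constant $C$ such that SLDBO-N has $\sum_k\mathcal R_k<\infty$ whenever $\alpha\le(2+\zeta)^{-C}$.*

*(d) If $\eta L>\tau_2$, then for some $\sigma>0$ there are an instance with quadratic $f_i$ and a starting point such that $\mathcal R_k\not\to0$ for SLDBO-N and SLDBO-X, whatever $\alpha$ and $\beta$ are.*

For strongly convex local problems, the projection is therefore unnecessary when $\eta L<\tau_1$. In the window $\tau_1<\eta L<\tau_2$, the unprojected method must shrink $\alpha$ almost polynomially in the heterogeneity, while SLDBO-X need not shrink it at all. This window is nonempty exactly when $\lambda_n<-1/3$. Without Assumption 2.2, the unprojected method is not heterogeneity-free at any step sizes, unless $W$ averages exactly.

**Roadmap of the Proof.** The error in $v$ follows the map $M_A$, where $A$ is $\eta$ times the local Hessians, up to perturbations. The threshold $\tau_1$ is the stability limit when $A$ changes arbitrarily between steps, and $\tau_2$ is the limit when it changes slowly. Either projection bounds $d_x$, so $x$ moves at speed $O(\alpha)$. After $O(\log(2+\zeta))$ steps the Hessians then change slowly. Without a projection, heterogeneity can keep them changing quickly until $v$ is large enough to sustain the motion itself. The proofs are in the Appendix.

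## 4 An Example: Ring Networks

Consider a ring with a fixed even number $n\ge4$ of agents, self-weight $w\in(0,1)$ and neighbor weights $(1-w)/2$. Then $\lambda_n=2w-1$ and $1-\rho'=(1-w)(1-\cos(2\pi/n))$, while $1-\rho=2w$ for small $w$.

Impose Assumption 2.2. The table gives the supremum of $\eta L$ at which each method is heterogeneity-free for every $\sigma$ and every dimension, with $\beta L<\tau_1$.

| Method | $w\ge1/3$ | small $w$ |
|---|---|---|
| SLDBO-N | $2$ | $\dfrac{16w^2(1-w)}{(1-2w)(1+w)^2}$ |
| SLDBO | at most $2$ | $\Theta(w)$ |
| SLDBO-X | $2$ | $\dfrac{4w(1-w)}{1-2w}$ |

The entries follow from Section 3 and Remark A.1. For small $w$, the original projection raises the limit from order $w^2$ to order $w$. Hence, under the assumptions of [4], there are step sizes for which SLDBO converges on every instance and SLDBO-N diverges on some.

The experiments in [4] use $w=0.4$, where the projection does not enlarge the range of $\eta$. The failure reported there occurs after the data are rescaled. Rescaling also increases $L$, so that experiment does not isolate the effect of heterogeneity.

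## 5 Concluding Remarks

The projection protects against eigenvalues of $W$ below $-1/3$ and against the lack of local strong convexity. The first difficulty can also be removed by replacing $W$ with $(I+2W)/3$. The second persists for all weights other than exact averaging.

The thresholds for SLDBO-N and SLDBO-X are exact. For the original placement of the projection, we have determined only the order of the threshold on rings with small self-weight, and its exact value remains open. We have not optimized $\bar\alpha$. Our counterexamples are worst-case constructions, and Theorem 3.3(c) shows that for $\beta L<\tau_1$, $\eta L<\tau_2$ and small $\alpha$, any counterexample must have large $\zeta$.

## A Proofs of the Results

### A.1 Notation and Basic Lemmas

The constants $C>0$ and $\theta\in(0,1)$ may change from line to line. On the eigenspace of $W$ for $\lambda$, the transfer function of $\mathcal T$ from $g$ to $e$ is $-G_\lambda$, where

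$$
G_\lambda(z)=\frac{\lambda(z-1)}{(z-\lambda)^2}.
$$

For $\lambda\neq1$, the feedback $g=ae$ gives the characteristic polynomial

$$
(z-\lambda)^2+a\lambda(z-1),\tag{3}
$$

whose roots have product $\lambda^2-a\lambda$. Since $(3-\nu)^2-8(1-\nu)=(1+\nu)^2$, we also have

$$
\nu^2+\nu\tau_1<1\qquad\text{for }\nu>1/3.\tag{4}
$$

**Lemma A.1.** *On the unit circle, $-\operatorname{Re}G_\lambda\le1/2$ for $0\le\lambda\le1$. For $0<t<1$,*

$$
\max_{|z|=1}\big(-\operatorname{Re}G_{-t}(z)\big)=\frac{t(3-t)^2}{8(1+t)(1-t)^2}.
$$

*This expression increases strictly in $t$ and equals $1/2$ at $t=1/3$. In particular, $-\operatorname{Re}G_{\lambda_j}\le1/\tau_1$ for all $j$.*

*Proof.* We have $G_0=0$, and $\operatorname{Re}G_1=-1/2$ for $z\ne1$. For other $\lambda$, put $c=\operatorname{Re}z$ and $\ell=|z-\lambda|^{-2}$, which ranges between $(1+\lambda)^{-2}$ and $(1-\lambda)^{-2}$. Eliminating $c$ from $\operatorname{Re}[(z-1)(\bar z-\lambda)^2]=(1-c)(2+2c-(1+\lambda)^2)$ gives

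$$
-\operatorname{Re}G_\lambda(z)=\frac1{2\lambda}\big(1-(1-\lambda)^2\ell\big)\big(1-(1-\lambda)(1+\lambda)^2\ell\big).
$$

For $\lambda>0$ this is convex in $\ell$, with endpoint values $0$ and $2\lambda/(1+\lambda)^2\le1/2$. For $\lambda=-t$, apply

$$
\max_\ell\,(a\ell-1)(1-b\ell)=\frac{(a-b)^2}{4ab}\qquad(a,b>0)\tag{5}
$$

with $a=(1+t)^2$ and $b=(1+t)(1-t)^2$. The maximizer lies in $[1/a,1/b]$, which is inside the range of $\ell$. Monotonicity holds because $t/(1+t)$ and $(3-t)/(1-t)$ increase. ∎

We use the strict Kalman–Yakubovich–Popov lemma [8, Theorem 2] in the following form. Let $\mathsf A,\mathsf B$ be real matrices, with no eigenvalue of $\mathsf A$ on the unit circle. Let $\Sigma(\xi,g)$ be a real quadratic form whose Hermitian extension is negative at $((zI-\mathsf A)^{-1}\mathsf Bg,g)$ for all $|z|=1$ and $g\neq0$. Then there is a quadratic form $Q$ such that $Q(\mathsf A\xi+\mathsf Bg)-Q(\xi)+\Sigma(\xi,g)$ is negative definite.

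**Lemma A.2.** *Let $0<\tau<\tau_1$ and $\Gamma>0$. There are a norm $|\cdot|$ and $\theta<1$ such that $|\mathcal T(e,s;g)|\le\theta|(e,s)|$ whenever*

$$
\|g\|^2\le\tau\langle e,g\rangle\qquad\text{and}\qquad\|e\|\le\Gamma(\|g\|+\|e_\perp\|).
$$

*Proof.* Choose $1/\tau_1<\kappa<1/\tau$. For each $\lambda_j\ne1$, Lemma A.1 lets us apply the lemma just quoted to the scalar version of $\mathcal T$, with $\Sigma=2eg-2\kappa g^2$. This gives $Q_j$ and $\epsilon>0$ with

$$
Q_j(e^+,s^+)-Q_j(e,s)\le-2eg+2\kappa g^2-\epsilon(e^2+s^2).
$$

Summing along a trajectory with $g=0$, which tends to zero, shows that $Q_j$ is positive definite. For $\lambda_1=1$ we have $s=0$ and $e^+=e-g$, so $Q_1=e^2$ changes by $-2eg+g^2\le-2eg+2\kappa g^2$. Let $Q$ be the sum of these forms over all eigenvectors and coordinates. Then

$$
Q(\mathcal T(e,s;g))-Q(e,s)\le-2(\tau^{-1}-\kappa)\|g\|^2-\epsilon(\|e_\perp\|^2+\|s\|^2).
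$$

By the second hypothesis, the right side is at most a fixed negative multiple of $Q(e,s)$. Take $|\cdot|=\sqrt Q$. ∎

**Proof of Proposition 3.1.** Lemma A.2 applies to $g=Ae$, with $\Gamma$ depending on $A$, because $\sum_iA_i\succ0$. Hence $\tau_1\le\tau_2$. For $A=\tau I$, the map $M_A$ has the eigenvalue $1-\tau$ and, if $\nu>0$, two eigenvalues with product $\nu^2+\nu\tau$. This proves the upper bound, and gives $\tau_1=\tau_2$ for $\nu\le1/3$.

Let $\tau>\tau_2$. Some $A$ with $0\preceq A_i\preceq\tau I$ and $\sum_iA_i\succ0$ gives spectral radius at least $1$, while its small multiples give spectral radius below $1$. After scaling $A$ down, $M_A$ therefore has an eigenvalue $z$ with $|z|=1$. Let $(e,s)$ be an eigenvector, $g=Ae$ and $t=s+g$. Then

$$
(z-W)e=-Wt,\qquad (z-W)t=(z-1)g.
$$

If $z=1$, these equations give $t=0$, $e_\perp=0$ and $\bar g=0$, so $(e,s)=0$. Thus $z\ne1$, and then $g\ne0$. Let $\pi_j$ be the fraction of $\|g\|^2$ along the $j$th eigenvector of $W$. Since $g^*e=e^*Ae\ge\|g\|^2/\tau$, the number

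$$
\mu:=-\sum_j\pi_jG_{\lambda_j}(z)\quad\text{is real and at least }1/\tau.\tag{6}
$$

Suppose that $\nu>1/3$ and $\tau_2=\tau_1$, and let $\tau\downarrow\tau_1$ in (6). By Lemma A.1, the weight of the eigenvalue $-\nu$ tends to $1$, and $\operatorname{Re}G_{-\nu}(z)\to-1/\tau_1$. A limit point $z_0$ is nonreal, because $G_{-\nu}(\pm1)\ge0$. All $G_{\lambda_j}$ are continuous at $z_0$, so $G_{-\nu}(z_0)=-1/\tau_1$. Then $z_0$ and $\bar z_0$ are the roots of (3) with $\lambda=-\nu$ and $a=\tau_1$. Their product is $1$, which contradicts (4).

Now let $\nu\ge2/3$. If $z=-1$, then $\mu\le1/2$. Otherwise divide the identity in (6) by $z-1$ and take imaginary parts. This shows that $\mu$ is a convex combination of the numbers

$$
\frac{2\lambda(\lambda-c)|z-1|^2}{|z-\lambda|^4}=\frac1\lambda\big(1-(1-\lambda)^2\ell\big)\big(1-(1-\lambda^2)\ell\big),\qquad\lambda=\lambda_j,
$$

with $c,\ell$ as in Lemma A.1. The value is $0$ for $\lambda=0$ and $1$ for $\lambda=1$. For $0<\lambda<1$, convexity bounds it by $8\lambda/(1+\lambda)^3\le32/27$. For $\lambda<0$, (5) bounds it by $|\lambda|/(1-\lambda^2)$. Since $\nu/(1-\nu^2)\ge6/5>32/27$, we obtain $1/\tau\le\nu/(1-\nu^2)$ for all $\tau>\tau_2$. ∎

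Let $\mathcal A$ be the compact convex set of all $A$ with $0\preceq A_i\preceq\eta LI$ and $\frac1n\sum_iA_i\succeq\eta\sigma I$.

**Lemma A.3.** *In each case below there are $\theta<1$ and positive definite quadratic forms $E_A$, Lipschitz in $A\in\mathcal A$, such that $E_A(e^+,s^+)\le\theta^2E_A(e,s)$.*

*(a) $\eta L<\tau_2$ and $(e^+,s^+)=M_A(e,s)$.*

*(b) $\eta L\le c_0(1-\rho)(1-\rho')$ and $(e^++N,s^+)=M_A(e,s)$, where $N$ is any vector with $\|e^+\|^2+\|N\|^2\le\|e^++N\|^2$.*

*Proof.* (a) Take $E_A=\sum_{j\ge0}\|M_A^j\,\cdot\,\|^2$, which decreases by $\|(e,s)\|^2$ in one step. It solves a nonsingular Lyapunov equation, so it is rational in $A$ with no poles on $\mathcal A$. Compactness gives the claim.

(b) Put $\tau=\eta L$, $\delta=1-\rho$ and $\gamma=1-\rho'$, so that $\delta\le\gamma\le1$ and $\tau\le c_0\delta\gamma$. In this proof, $O(\cdot)$ hides only absolute constants, and $c_0\le1/2$.

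If $\rho'<\rho$, then $\lambda_n=-\rho$ is simple. Let $u$ be a unit eigenvector for it, and split stacked vectors as $e=e_c+u\otimes e_u+e_o$, where $e_c=\mathbf 1\bar e$. On the remaining component $e_o$, the matrix $W$ has norm at most $1-\gamma$. If $\rho'=\rho$, set $e_o=e_\perp$ and omit all terms with subscript $u$.

Let $g=Ae$, $t=s+g$ and $D=\langle e,g\rangle\ge\|g\|^2/\tau$. Define $B=\sum_iu_i^2A_i+\tau\delta I$ and $|w|_*^2=w^\top B^{-1}w$, and note that $\tau\delta I\preceq B\preceq2\tau I$. Set

$$
\begin{aligned}
E_A&=\|e\|^2+2\gamma^{-2}\|t_o\|^2+(1+\rho)^{-1}|t_u-Be_u|_*^2,\\
\mathcal D&=\|N\|^2+D+\gamma\|e_o\|^2+\gamma^{-1}\|t_o\|^2+\delta\|e_u\|^2+\delta|t_u|_*^2 .
\end{aligned}
$$

Both $\|t_u\|^2$ and $\tau\|e_\perp\|^2$ are $O(c_0)\mathcal D$. Write $\Delta=e^+-e=(W-I)e-Wt-N$. Then $t^+:=s^++Ae^+=Wt+A\Delta$. Since $t_c=g_c$,

$$
\|\Delta_c+\Delta_o\|^2=O(\mathcal D/\gamma),\qquad\|\Delta\|^2=O(\mathcal D/\delta).\tag{7}
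$$

For the first term of $E_A$, use $\|e^+\|^2\le\|W(e-t)\|^2-\|N\|^2$ together with

$$
\begin{aligned}
\|e_c-g_c\|^2&=\|e_c\|^2-2D+2\langle e_\perp,g\rangle+\|g_c\|^2\le\|e_c\|^2-D+2\tau\|e_\perp\|^2,\\
\|W(e_o-t_o)\|^2&\le(1-\gamma)\|e_o\|^2+\gamma^{-1}\|t_o\|^2,\\
\rho^2\|e_u-t_u\|^2&\le(1-\delta/2)\|e_u\|^2-2\langle e_u,t_u\rangle+2\|t_u\|^2 .
\end{aligned}
$$

Next, $\|t_o^+\|^2\le(1-\gamma)\|t_o\|^2+\gamma^{-1}\tau^2\|\Delta\|^2$. By (7), the second term of $E_A$ changes by at most $-2\gamma^{-1}\|t_o\|^2+O(c_0^2)\mathcal D$.

For the third term, write $t_u^+-Be_u^+=U+r$, where

$$
U=-\rho t_u-Be_u,\qquad r=\big(A(\Delta_c+\Delta_o)\big)_u-\tau\delta\Delta_u .
$$

The Cauchy–Schwarz inequality for the form $A$ gives $|(Aw)_u|_*^2\le\tau\|w\|^2$ for every $w$. Hence $|r|_*^2=O(\tau\mathcal D/\gamma)=O(c_0\delta\mathcal D)$ by (7), while $|U|_*^2=O(\mathcal D/\delta)$. It follows that $|U+r|_*^2\le|U|_*^2+O(\sqrt{c_0})\mathcal D$. Expanding the squares gives

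$$
(1+\rho)^{-1}\big(|U|_*^2-|t_u-Be_u|_*^2\big)=2\langle e_u,t_u\rangle-\delta|t_u|_*^2 .
$$

When the three contributions are added, the terms $\langle e_u,t_u\rangle$ cancel. Thus $E_A$ changes by at most $-\mathcal D/2+O(\sqrt{c_0})\mathcal D\le-\mathcal D/4$ for small $c_0$. Both $E_A$ and $\mathcal D-\|N\|^2$ are positive definite in $(e,s)$ and smooth in $A\in\mathcal A$. Compactness finishes the proof. ∎

### A.2 Tracking Errors

Let $d_x^*(x),d_y^*(x),d_v^*(x)$ be the stacked directions when every agent is at $(x,y^*(x),v^*(x))$. Their averages are $\nabla\Phi(x)$, $0$ and $0$. The map $y^*$ is $(L/\sigma)$-Lipschitz, and $v^*$ is a product of bounded Lipschitz maps with $\|v^*\|\le r_v$. Hence all three directions are Lipschitz in $x$, and $d_x^*$ and $d_v^*$ are bounded. In particular, $\nabla\Phi$ is bounded and Lipschitz.

With starred quantities evaluated at $\bar x^k$ and the index $k$ suppressed, define

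$$
\begin{aligned}
e_x&=x_\perp,& s_x&=\alpha(t_x-d_x+d_x^*)_\perp,& g_x&=\alpha(d_x-d_x^*)_\perp,\\
e_y&=y-\mathbf 1y^*,& s_y&=\beta(t_y-d_y+d_y^*),& g_y&=\beta(d_y-d_y^*),\\
e_v&=v-\mathbf 1v^*,& s_v&=-\eta(t_v-d_v+d_v^*),& g_v&=-\eta(d_v-d_v^*).
\end{aligned}
$$

Each $s$ has average zero, because $\bar t^k=\bar d^k$. Put $m_k=\|\bar x^{k+1}-\bar x^k\|=\alpha\|\bar d_x^k\|$. In all three rows, the unprojected updates read

$$
(e^{k+1},s^{k+1})=\mathcal T(e^k,s^k;g^k)+\text{drift}.\tag{8}
$$

The drift is the change in the starred quantities. It is $O(\alpha m_k)$ for $x$, $O(m_k)$ for $y$, and $O(\min\{1,m_k\})$ for $v$.

**Lemma A.4.** *Assume the step-size conditions on $\beta,\eta$ and the other hypotheses of Theorem 3.1 or of Theorem 3.3(a), (b) or (c). There are norms $X_k,Y_k,V_k$ of the three pairs $(e^k,s^k)$, equivalent to the Euclidean norms up to constants, such that*

$$
\|d_x^k-d_x^*(\bar x^k)\|\le C(X_k+Y_k+V_k),\tag{9}
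$$

$$
X_{k+1}\le\theta X_k+C\alpha\big(\|d_x^k-d_x^*(\bar x^k)\|+m_k\big),\qquad Y_{k+1}\le\theta Y_k+C(X_k+m_k),\tag{10}
$$

$$
V_{k+1}\le(\theta+C\varepsilon_k)V_k+C\varepsilon_k,\qquad\text{where }\varepsilon_k=\min\{1,X_k+Y_k+m_k\}.\tag{11}
$$

*Moreover, $X_0\le C\alpha$, $Y_0\le C\zeta$ and $V_0\le C$. Except in the setting of Theorem 3.3(c), $\|d_x^k\|\le C$ for all $k$.*

*Proof.* For (9), write $\nabla^2_{12}f_i\,v_i=\nabla^2_{12}f_i\,(v_i-v^*)+\nabla^2_{12}f_i\,v^*$ and use $\|v^*\|\le r_v$. For SLDBO-X, use also $\|\mathcal P_{r_v}[v_i]-v^*\|\le\|v_i-v^*\|$.

For $X$, apply Lemma A.2 with $g=0$, and treat $g_x$ as a perturbation in (8).

For $Y$, write $g_y=g+O(X_k)$, where $g_i=\beta[\nabla_2f_i(\bar x,y_i)-\nabla_2f_i(\bar x,y^*)]$. Cocoercivity gives $\|g\|^2\le\beta L\langle e_y,g\rangle$. Strong convexity of $f$ gives

$$
\beta\sigma\|\bar e_y\|\le\beta\|\nabla_2f(\bar x,\bar y)\|\le\|\bar g\|+\beta L\|(e_y)_\perp\|.
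$$

So Lemma A.2 applies, and (10) follows.

For $V$, let $\hat A_i^k=\eta\nabla_{22}^2f_i(x_i^k,y_i^k)$ and $A_i^k=\eta\nabla_{22}^2f_i(\bar x^k,y^*(\bar x^k))$. The Hessians and $\nabla F_i$ are bounded and Lipschitz, and $v^*$ is bounded. Therefore

$$
g_v^k=\hat A^ke_v^k+O(\varepsilon_k),\qquad\|\hat A^k-A^k\|+\|A^{k+1}-A^k\|\le C\varepsilon_k .
$$

In Theorem 3.1, $\eta\sigma I\preceq\hat A_i^k\preceq\eta LI$. Lemma A.2 with $g=\hat A^ke_v^k$ gives $V_{k+1}\le\theta V_k+C\varepsilon_k$, which implies (11).

In Theorem 3.3, $A^k\in\mathcal A$, and we set $V_k^2=E_{A^k}(e_v^k,s_v^k)$. Dropping the drift and replacing $g_v^k$ by $A^ke_v^k$ changes the next state by $O(\varepsilon_k(1+V_k))$. This holds for SLDBO too, since the projection is nonexpansive. The resulting step is covered by Lemma A.3. For SLDBO, $N$ is the displacement caused by the projection, and the condition on $N$ holds because $v^*$ lies in the ball. Passing from $E_{A^k}$ to $E_{A^{k+1}}$ costs a factor $1+C\varepsilon_k$. This proves (11).

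The initial bounds follow from $t^0=d^0$ and $\|y^0-y^*(x^0)\|\le\zeta/\sigma$. Finally, $d_x^k$ is bounded in Theorem 3.1 because $V_k$ is bounded there, and in Theorem 3.3(a), (b) because of the projection. ∎

### A.3 Convergence Rate

**Proof of Theorem 3.1 and Theorem 3.3(a)–(c).** Let $c_1\in(0,1)$. Suppose that $\alpha\le c_1$ and

$$
\alpha\|d_x^j\|\le c_1\qquad\text{for all }j<k.\tag{12}
$$

By (10), for $j<k$ we have $m_j\le c_1$, $X_j\le Cc_1$ and $Y_j\le C(\theta^j\zeta+c_1)$, with $C$ independent of $c_1$. Fix a small constant $c_1$ and an index $k_0=O(\log(2+\zeta))$ so that the factor $\theta+C\varepsilon_j$ in (11) is at most $(1+\theta)/2$ for $k_0\le j<k$. In each of the first $k_0$ steps, $1+V_j$ grows by at most a constant factor. Hence $V_k\le(2+\zeta)^C$, and so $\|d_x^k\|\le(2+\zeta)^{C_1}$ for a constant $C_1$.

By induction, (12) holds for all $k$ if $\alpha\le c_1(2+\zeta)^{-C_1}$. This covers Theorem 3.3(c). In the other cases $\|d_x^k\|\le C$, so (12) holds once $\alpha$ is below a constant.

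By (9), $m_k\le\alpha\|\nabla\Phi(\bar x^k)\|+C\alpha(X_k+Y_k+V_k)$. Put $Z_k=V_k+a_1Y_k+a_1^2X_k$. Choose the constant $a_1$ large and then $\bar\alpha$ small. For $\alpha\le\bar\alpha$ and $k\ge k_0$, inequalities (9)–(11) give

$$
Z_{k+1}\le\theta Z_k+C\alpha\|\nabla\Phi(\bar x^k)\|,\qquad\text{hence}\qquad Z_{k+1}^2\le\theta Z_k^2+C\alpha^2\|\nabla\Phi(\bar x^k)\|^2 .
$$

Since $\nabla\Phi$ is bounded and $Z_{k_0}\le(2+\zeta)^C$, we have $Z_{k_1}\le C$ for some $k_1\ge k_0$ with $k_1=O(\log(2+\zeta))$. Smoothness of $\Phi$ and (9) give

$$
\Phi(\bar x^{k+1})\le\Phi(\bar x^k)-\frac\alpha2\|\nabla\Phi(\bar x^k)\|^2+C\alpha Z_k^2 .
$$

Define the Lyapunov function $\Psi_k=\Phi(\bar x^k)-F^*+a_2\alpha Z_k^2$. Choose the constant $a_2$ large and reduce $\bar\alpha$ again. Then

$$
\Psi_{k+1}-\Psi_k\le-\frac\alpha4\big(\|\nabla\Phi(\bar x^k)\|^2+Z_k^2\big)\qquad(k\ge k_0).
$$

Telescoping gives $\sum_{k\ge k_1}\mathcal R_k\le C\Psi_{k_1}/\alpha<\infty$. When $\|d_x^k\|\le C$, each step changes $\Phi(\bar x^k)$ by at most $C\alpha$. In that case $\Psi_{k_1}\le\Phi(x^0)-F^*+C\alpha(k_1+1)$, and (2) follows for $K>2k_1$. ∎

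**Proof of Theorem 3.3(d).** Choose $0\preceq A_i\preceq\eta LI$ with $\sum_iA_i\succ0$ such that $M_A$ has spectral radius at least $1$. Let $f_i=y^\top A_iy/(2\eta)$ and $F_i=\langle b_i,\sin y\rangle$, with the sine taken coordinatewise, $b$ small and $\bar b=0$. Start from $y^0=0$. Then $y^k=0$, $v^*=0$ and $(e_v^k,s_v^k)=M_A^k(\mathbf 1v^0,-\eta b)$. If $e_v^k\to0$, then also $s_v^k\to0$, because $\rho<1$.

Suppose this happens for all small $v^0$ and $b$. The stable subspace of $M_A$ then contains all $(\mathbf 1v,0)$, all $(0,s)$ and all $M_A(0,s)=(-Ws,Ws)$. It therefore contains the range of $M_A$, which contradicts the choice of $A$. ∎

**Remark A.1.** The upper bounds in Section 4 hold under Assumption 2.2 for all three methods.

If $\eta L>2$, take $f_i=Ly^2/2$, $F_i=0$, $y^0=0$ and $v^0\ne0$. Then $|v_i^k|$ never decreases.

On an even ring with $\eta L>(1-\nu^2)/\nu$, take $f_i=hy^2/2$ with $\eta h$ slightly above $(1-\nu^2)/\nu$. Let $F_i=(-1)^ib\sin y$ for a small $b>0$, and $y^0=v^0=0$. The pair $(e_v,s_v)$ starts away from zero and stays proportional to $((-1)^i)_i$, with or without projection. The roots of (3) are complex conjugates with product above $1$, so the origin is repelling. The origin is also its own only preimage. Hence $v^k\not\to0=v^*$.

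### A.4 Divergence without Projection

We first show that second derivatives can be prescribed at well-separated points.

**Lemma A.5.** *Let $h\in[L/4,L/2]$, and let $H\in\mathbb R^{3\times3}$ be symmetric. Suppose that either*

*(a) $2\sigma I\preceq H\preceq(L-2\sigma)I$ with $0<\sigma\le L/8$, or*

*(b) $H=0$.*

*There are $R\ge1$ and $\varepsilon>0$, independent of $h$ and $H$, with the following property. For each $J\in\mathbb R^{2\times3}$ with $\|J\|\le\varepsilon$, there is a smooth $\varphi(\xi,y)$ supported in the ball of radius $R$ such that*

$$
\nabla_2\varphi(0)=0,\qquad\nabla^2_{12}\varphi(0)=J,\qquad hI+\nabla^2_{22}\varphi(0)=H .
$$

*The function $\frac h2\|y\|^2+\varphi$ satisfies Assumption 2.1(c). It is $\sigma$-strongly convex in $y$ in case (a), and convex in $y$ in case (b).*

*Proof.* Let $\chi_0$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. By letting it vary slowly in $\log r$, we can make $\epsilon_0=\sup_r(r|\chi_0'(r)|+r^2|\chi_0''(r)|)$ as small as we wish.

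In case (a), put $\psi(y)=\frac12\chi_0(\|y\|)\,y^\top(H-hI)y$. Then

$$
hI+\nabla^2\psi=(1-\chi_0)hI+\chi_0H+O(\epsilon_0L),
$$

whose eigenvalues lie in $[\sigma,L-\sigma]$ for small $\epsilon_0$. In case (b), put $\psi(y)=h\int_{\|y\|}^\infty r\chi_0(r)\,dr$. The eigenvalues of $hI+\nabla^2\psi$ are then $h(1-\chi_0)$ and $h(1-\chi_0-r\chi_0')$ at $r=\|y\|$, and they lie in $[0,3L/4]$ for small $\epsilon_0$.

Let $\chi$ denote, in any dimension, a smooth cutoff with values in $[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Set

$$
\varphi_0(\xi,y)=\chi(\varepsilon\xi)\psi(y)+\chi(\xi)\chi(y)\,\xi^\top Jy .
$$

For $\|y\|\le1$, the matrix $hI+\nabla_{22}^2\varphi_0$ is a convex combination of $hI$ and $hI+\nabla^2\psi$. For $\|y\|\ge1$ it is $hI+O(\varepsilon)$. The other blocks of the Hessian are $O(\varepsilon)$. So for small $\varepsilon$, all requirements hold except possibly the bound $L_{f,2}$. The third derivatives of $\varphi_0$ are bounded uniformly in $h,H,J$. Hence $\varphi=S^2\varphi_0(\cdot/S)$ meets that bound too for a large fixed $S$. ∎

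**Proof of Theorem 3.2.** We prescribe a divergent trajectory and then build functions that produce it.

Let $\lambda=-\nu$ in case (a). In case (b), let $\lambda$ be any eigenvalue of $W$ other than $0$ and $1$. Let $u$ be a real eigenvector for $\lambda$, so that $\sum_iu_i=0$. Call agent $i$ *active* if $u_i\ne0$, and assume that agent $1$ is active. Write $x=(\xi,\vartheta)\in\mathbb R^2\times\mathbb R$ and $y=(\upsilon,\omega)\in\mathbb R\times\mathbb C$, identifying $\mathbb C$ with $\mathbb R^2$. Define

$$
F_i=b\,c_i\sin(\operatorname{Re}\omega)+\mathbb 1_{\{i=1\}}\,b\tanh(\vartheta)\,\chi(\xi,y),
$$

where $c_i=u_i$ in case (a) and $c_i=1$ in case (b). Fix $b>0$ so small that Assumption 2.1(b) holds and $|F_i|\le1$.

Let $P_k(a)$ solve the recurrence with characteristic polynomial (3), with $P_0=0$ and $P_1=1$. For $k\ge1$ it is a polynomial in $a$ with leading term $(-\lambda a)^{k-1}$. Eliminating the tracker shows that the scalar iteration

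$$
z^{k+1}=\lambda(z^k+t^k),\qquad t^k=\lambda t^{k-1}+d^k-d^{k-1},\qquad d^k=b'-az^k,\tag{13}
$$

with $z^0=t^{-1}=d^{-1}=0$, has the solution $z^k=\lambda b'P_k(a)$.

*Step 1: the auxiliary variable.* In case (a), Lemma A.1 gives $z_0$ with $|z_0|=1$ and $\operatorname{Re}G_\lambda(z_0)=-1/\tau_1$. Take $z_1$ close to $z_0$ with $|z_1|>1$, and put $a=-1/G_\lambda(z_1)$. By continuity and (4),

$$
\operatorname{Re}(1/a)>1/(\eta L),\qquad \nu^2+\nu|a|<1 .
$$

One root of (3) is $z_1$, and by the second inequality the other lies inside the unit circle. Hence $|P_k(a)|$ grows exponentially. Prescribe

$$
v_i^k=\big(0,\ u_i\lambda\eta bP_k(a)\big).
$$

The first inequality says that $\varrho:=|a/\eta-L/2|<L/2$. Choose a reflection $Q_k$ of the plane with $\varrho Q_kP_k(a)=(a/\eta-L/2)P_k(a)$, which is possible because $\varrho P_k(a)$ and the right side have equal length. Set

$$
H^k=\operatorname{diag}\big(h,\ \tfrac L2I+\varrho Q_k\big),\qquad 2\sigma=\min\{L/4,\ L/2-\varrho\}.
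$$

Here $h\in[L/4,L/2]$ will be chosen in Step 3. The matrix $H^k$ is symmetric, satisfies the hypothesis of Lemma A.5(a), and gives $\eta H^kv_i^k=av_i^k$.

In case (b), set $H^k=0$ and $\sigma=L/(4n)$, and prescribe $v_i^k=(0,k\eta b)$.

In both cases, let $R$ and $\varepsilon$ be given by Lemma A.5.

*Step 2: after time $T$, the upper-level variable separates the iterates.* For an integer $T\ge2$, put $\xi^k=0$ for $k\le T$. For $k>T$, choose $\xi^k\in\mathbb R^2$ successively so that

$$
\|u_i\xi^k-u_j\xi^l\|\ge3R
$$

for all active $i,j$ and $0\le l\le k$, except when $l=k$ and $u_i=u_j$. These conditions exclude $O(k)$ discs of bounded radius. Comparing areas, we can arrange $\|\sum_{l\le k}\xi^l\|\le C\sqrt k$, with $C$ independent of $T$.

The iterates $u_i\xi^k$ are produced by the directions $u_id^k$, where

$$
t^k=\frac{\xi^k-\xi^{k+1}/\lambda}{\alpha},\qquad d^k=t^k+(1-\lambda)\sum_{l<k}t^l .
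$$

We have $d^k=0$ for $k<T$ and $\|d^k\|\le C\sqrt k/\alpha$ for $k\ge T$. For active $i$, the norm $\|v_i^k\|$ grows at least linearly. We can therefore fix $T$ so that $\|u_id^k\|\le\varepsilon\|v_i^k\|$ for all $k$ and all active $i$. In case (a), $T=O(\log(1/\alpha))$ suffices as $\alpha\to0$. Choose $J_i^k$ with $\|J_i^k\|\le\varepsilon$ and $-J_i^kv_i^k=u_id^k$.

*Step 3: up to time $T$, heterogeneity separates the iterates.* Consider the polynomials in $h$

$$
u_iP_k(\beta h)-u_jP_l(\beta h),\qquad 1\le k\le T,\quad 0\le l\le k,
$$

for active $i,j$, with the same exception as in Step 2. They are nonzero, have degree below $T$, and have leading coefficients of modulus at least $e^{-CT}$. Together they have $O(T^3)$ roots. Choose $h\in[L/4,L/2]$ at distance at least $T^{-3}/C$ from all these roots. Every polynomial then has modulus at least $e^{-CT\log T}$ at $h$.

Put $\upsilon^k=\lambda\beta\Lambda P_k(\beta h)$, where $\Lambda=e^{O(T\log T)}$ is large enough that the corresponding differences $u_i\upsilon^k-u_j\upsilon^l$ have modulus at least $3R$. In the coordinates $(\xi,\upsilon,\omega)$, define

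$$
p_i^k=u_i(\xi^k,\upsilon^k,0),\qquad k\ge1,\quad i\text{ active}.
$$

By Steps 2 and 3, these points are at distance at least $3R$ from the origin and from each other, except that $p_i^k=p_j^k$ when $u_i=u_j$.

*Step 4: the instance.* Let $\varphi_i^k$ be given by Lemma A.5 for $(H^k,J_i^k)$. For active $i$, define

$$
f_i(x,y)=\frac h2\|y\|^2-\Lambda u_i\upsilon+\sum_{k\ge1}\varphi_i^k\big((\xi,y)-p_i^k\big).
$$

For inactive $i$, let $f_i=\frac h2\|y\|^2$ in case (a) and $f_i=0$ in case (b). The supports in each sum are separated, so $f_i$ is smooth and inherits the bounds of Lemma A.5. This gives Assumptions 2.1 and 2.2 in case (a).

In case (b), each $f_i$ is convex in $y$. There are two agents with $u_i>0>u_j$, and their supports are disjoint. At every point, one of them therefore has Hessian $hI$ in $y$. Thus $f$ is $(h/n)$-strongly convex in $y$, and Assumption 2.1 holds.

*Step 5: the trajectory.* Start SLDBO-N from $x^0=y^0=v^0=0$. We claim that agent $i$ has $(\xi,y)=u_i(\xi^k,\upsilon^k,0)$ and the prescribed $v_i^k$ at every time $k$. If this holds at time $k$, then

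$$
d_{y,i}^k=u_i(h\upsilon^k-\Lambda,\,0),\qquad
d_{v,i}^k=\begin{cases}(0,u_ib)-(a/\eta)v_i^k&\text{in case (a)},\\ (0,b)&\text{in case (b)},\end{cases}
$$

and the $\xi$-component of $d_{x,i}^k$ is $u_id^k$. These formulas also hold for $k=0$ and for inactive agents. The claim follows by induction from (13) and Step 2.

Consequently $\|v^k\|\to\infty$. The points $\xi^k$ with $k>T$ are uniformly separated, so $\|x_\perp^k\|\to\infty$ as well.

For $k\ge1$, agent $1$ is outside the support of $\chi$. The only nonzero direction in the coordinate $\vartheta$ is therefore that of agent $1$ at time $0$. Hence $\bar x^k=(0,-\alpha b/n)$ for all $k\ge1$.

Near $\xi=0$, the point $(\xi,0)$ lies outside the supports of all the translated $\varphi_i^k$. There $y^*(x)=0$ and $\Phi(x)=b\tanh(\vartheta)/n$. Thus $y^0=y^*(x^0)$ and $\inf_k\|\nabla\Phi(\bar x^k)\|>0$. Finally, $\zeta=\Lambda\max_i|u_i|=e^{O(T\log T)}$, which gives the stated bound in case (a). ∎
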